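# Quantifying the Bias of Bounded-Order Programs over Weakly Dependent Populations in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A sound fairness verifier must bound the probability of a decision without trusting random samples. Verifiers that cover the decision region with hyperrectangles can need time exponential in the number of features. We give a deterministic algorithm that computes such probabilities to additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$. It applies when *(i)* the program makes a bounded number of tests on scores whose terms each mention a bounded number of variables, as in bounded-depth tree ensembles and bounded-degree kernel machines; and *(ii)* the population is generated from a Bayesian network or Markov random field of bounded alphabet, arity and degree, whose interactions are weaker than a very small constant. That constant depends only on the arity and degree. The depth and treewidth of the network are unrestricted. As a consequence, group fairness with an inverse-polynomial margin can be decided in polynomial time in this setting, even for exponentially rare groups given by hyperrectangles over the network variables.

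## 1 Introduction

Program analysis is often asked how likely an outcome is. For a classifier that hires, lends or sets salaries, the answer measures bias. Albarghouthi, D'Antoni, Drews and Nori [1] made this a verification problem. A *population model* generates an individual, a *decision-making program* classifies that individual, and the verifier must prove or refute a statement such as

$$\frac{\Pr[\mathit{hire}\mid \mathit{minority}]}{\Pr[\mathit{hire}\mid \neg\mathit{minority}]}>\tau .$$

***Sound quantification of bias.*** Their tool, FairSquare, computes bounds that are always correct and that converge in the limit. They leave better scalability as future work. Sampling scales well [3], but its verdicts are only correct with high probability. We ask when bounds that are always correct can be obtained in polynomial time.

***Dependent populations.*** The experiments in [1] show where the difficulty lies. Every program they decided under independent features was fair. Unfairness appeared once the population was a Bayesian network. A verifier must therefore handle two structures at once: a decision that aggregates all features, and a population that correlates them.

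Deterministic counting has mostly treated these separately. Algorithms for polynomial threshold functions assume independent inputs [8, 21]. Algorithms for graphical models of large treewidth compute partition functions, local marginals and particular counts [9, 15, 18, 23]. To our knowledge, no deterministic polynomial-time algorithm was known for weakly dependent models on arbitrary bounded-degree graphs, even for one linear test with arbitrary weights.

***Contributions.***

- We prove that, over a weak network, the probability of a bounded number of bounded-order tests can be approximated additively in deterministic polynomial time (Theorem 1, Sec. 3).
- We show how to split a dependent population between two independent sources without cutting its graph. The split lowers the order of the problem and drives a recursive algorithm (Sec. 4).
- We derive verification procedures for group and individual fairness, including conditioning on exponentially rare events (Sec. 5).

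The results are theoretical. The exponent of the running time is large, and we have not optimized the admissible interaction strength.

## 2 Overview and Illustration

***A verification problem.*** Suppose an applicant has $n$ discrete traits. Each trait depends slightly on a few parents and influences a few children. The resulting graph may be an expander. Each real-valued feature is drawn from a Gaussian selected by a few traits. An ensemble of shallow trees scores the applicant, who is hired if the score is positive. We want $\Pr[\mathit{hire}]$ to within $\epsilon$.

***Why hyperrectangles do not scale.*** Let $z$ be uniform on $[-1,1]^n$ and consider $\sum_i z_i>0$. A hyperrectangle inside this region has a lower corner $l$ with $\sum_i l_i\ge 0$. By the AM–GM inequality its probability is at most $\prod_i(1-l_i)/2\le 2^{-n}$. Proving the lower bound $1/4$ therefore takes $2^{n-2}$ hyperrectangles.

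***Why weak dependence cannot be ignored.*** Take a Markov chain of unbiased signs in which neighbors have correlation $\beta>0$. The score $\sum_i\xi_i\xi_{i+j}$ has mean about $\beta^jn$ and standard deviation $O(\sqrt n)$. However small the constant $\beta$ is, a quadratic test thus detects correlations at distances of order $\log n$.

***Thinning.*** We first reduce to computing $\mathbb E\,e^{2\pi i p}$, where $p$ is a sum of terms with few variables each. For independent variables, we reveal them one at a time and keep a short list of representative prefixes. To choose representatives, we need the correlation between the outcomes of any two prefixes over a common future. Terms that mention only the future cancel in this correlation. It is therefore a problem of lower order, which we solve recursively.

For a network this breaks down, because different prefixes induce different distributions on the future.

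***Splitting the population.*** Instead of revealing variables, we reveal correlations. Consider two signs with density $1+w\xi_1\xi_2$. Draw them from the amplified density $1+4w\xi_1\xi_2$, then independently replace each by a fresh sign with probability $1/2$. This recovers the original density. The replacement signs are free to carry a second, independent set of correlations.

We factor the density of a weak network so that this works for all its correlations at once. Each site tosses a coin and takes its value either from the correlations already processed or from those still to come. The future is again common to all representatives, and the cancellation returns.

## 3 Population Models and Verification Problems

### 3.1 Population models

**Definition 1 (Network).** A *network* has a set $V$ of $n$ sites, an alphabet $\Sigma=\{1,\dots,q\}$, a rational distribution $\pi_v$ on $\Sigma$ for each site, and a list of *factors*. A factor $\psi_f$ is a rational table on a nonempty set of sites, called its scope. The network defines the distribution

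$$\mu(\xi)\ \propto\ \prod_{v}\pi_v(\xi_v)\prod_f\bigl(1+\psi_f(\xi)\bigr).$$

It has *arity* $a$ if every scope has at most $a$ sites, and *degree* $\Delta$ if every site lies in at most $\Delta$ scopes. Its *strength* is $\max_f\|\psi_f\|_\infty$. It is *weak* if its strength is at most

$$\beta=(20a\Delta)^{-10a}.$$

A Bayesian network has this form, with $1+\psi_v=\Pr[\xi_v\mid\text{parents}]/\pi_v(\xi_v)$. It is weak when every conditional probability is within a factor $1\pm\beta$ of a baseline $\pi_v$. The baselines are arbitrary.

A *population* consists of $\xi\sim\mu$ and real samples $z_1,z_2,\dots$, independent of each other and of $\xi$. Let $N$ be the total input size. We assume that, for each $z_i$ and each integer $m$, one can list in time $\mathrm{poly}(N,m)$ a finite rational distribution whose CDF is uniformly within $1/m$ of that of $z_i$. Gaussian, Laplace and step distributions with rational parameters qualify.

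### 3.2 Decision-making programs

We write $[b]$ for the indicator of $b$.

**Definition 2 (Bounded order).** A *term of order $d$* is a product $[b]\cdot P$. Here $b$ is a Boolean combination of polynomial inequalities, $P$ is a polynomial, and together they mention at most $d$ of the variables $\xi_v,z_i$. Coefficients are rational and exponents are written in unary. A *score* is a sum of any number of such terms. A *$(d,k)$-formula* is a Boolean combination of $k$ tests $s>0$ on scores of order $d$.

**Example 1.** A weighted vote of any number of axis-parallel trees of depth $d$ is a $(d,1)$-formula, with one term per leaf. So is a support vector machine with a polynomial kernel of degree $d$. A ReLU network with a bounded number of hidden units is a $(1,k)$-formula for bounded $k$, by cases on its activation pattern.

A feature may also be drawn from a distribution chosen by a bounded number of network variables. We introduce one sample $z_i$ per choice and split each term into cases. This multiplies the order by a constant. Dependence of this kind may be arbitrarily strong. ∎

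### 3.3 The main result

**Theorem 1 (Polynomial-time quantification).** *Fix positive integers $a,\Delta,q,d,k$. There is a deterministic algorithm that takes a population whose network is weak, with arity $a$, degree $\Delta$ and alphabet size $q$, a $(d,k)$-formula $\varphi$, and $\epsilon\in(0,1)$. It returns $\Pr[\varphi]$ to within additive error $\epsilon$, in time polynomial in $N$ and $1/\epsilon$.*

The bound on the strength does not depend on $n,\epsilon,q,d$ or $k$. By linearity, the theorem also covers explicit mixtures of weak networks. An attribute such as sex may therefore influence every table arbitrarily.

## 4 Deterministic Weighted Volume Computation

This section presents the algorithm as a sequence of reductions. Proofs are in Appendix A. Throughout, $a,\Delta,q,k$ and all orders are fixed, and "polynomial" means polynomial in the input size and $1/\epsilon$.

### 4.1 From tests to phases

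Write $e(\theta)=\exp(2\pi i\theta)$. Let $\eta$ be a random vector. Let $u$ be a list of variables with explicit finite rational distributions, independent of each other and of $\eta$.

**Definition 3 (Phase).** A *phase of order $(d,c)$ over $\eta$* is an explicit sum $p(\eta,u)$ of rational tables. Each table depends on at most $d$ coordinates of $\eta$ and at most $c$ variables of $u$. To *estimate* the phase is to compute $\mathbb E\,e(p)$ to a given additive error.

**Theorem 2 (Reduction to phases).** *Approximating the probability of a $(d,k)$-formula reduces in deterministic polynomial time to estimating phases of order $(d,d+1)$ over $\xi$, with inverse-polynomial error.*

### 4.2 Thinning

The following form of the standard greedy argument behind kernel herding [2, 7] tolerates errors in the inner products.

**Theorem 3 (Thinning).** *Let $v_1,\dots,v_m$ be vectors of norm at most $1$ in a Hilbert space, and let $w$ be a rational probability vector. Given $w$ and every $\mathrm{Re}\langle v_i,v_j\rangle$ to within $1/r$, one can choose indices $i_1,\dots,i_r$ such that*

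$$\Bigl\|\frac1r\sum_{t}v_{i_t}-\sum_i w_iv_i\Bigr\|\le\sqrt{8/r},$$

*in time polynomial in $r$ and the input size.*

Thinning prefixes, as in Sec. 2, gives the base case of our recursion.

**Theorem 4 (Independent variables).** *Phases of order $(0,c)$ can be estimated in deterministic polynomial time.*

### 4.3 Factoring the population

All densities are taken with respect to a product distribution, here $\pi=\prod_v\pi_v$. A function has *type $T$* if it depends only on the coordinates in $T$ and averages to zero in each of them. Every function has a unique Hoeffding decomposition $g=\sum_Tg_T$, where $g_T$ has type $T$. The marginal of a density $g$ on $S$ is $\sum_{T\subseteq S}g_T$.

**Definition 4 (Disjoint product and amplification).**

$$g*h=\sum_{T\cap U=\emptyset}g_Th_U,\qquad\qquad \mathsf Ag=\sum_T2^{|T|}g_T .$$

The product $*$ is commutative and associative with unit $1$, and $\mathsf A(g*h)=\mathsf Ag*\mathsf Ah$. We write $\prod^*$ for iterated products.

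**Theorem 5 (Splitting).** *Suppose $\mathsf Ag$ and $\mathsf Ah$ are probability densities. Independently draw $x\sim\mathsf Ag$, $y\sim\mathsf Ah$ and a uniformly random set $S$ of coordinates. Then $(x_S,y_{S^c})$ has density $g*h$.*

Call two sites adjacent if they share a scope. The *length* $\ell(T)$ of a nonempty set $T$ is the least number of vertices, counted with repetition, in a walk that visits all of $T$. It is infinite if there is no such walk. Put

$$D=4a\Delta,\qquad \delta=\frac1{512D^4}.$$

We have $|T|\le\ell(T)$. Each site lies in at most $\ell(a\Delta)^{\ell-1}2^{\ell-1}\le D^\ell$ sets of length $\ell$.

**Theorem 6 (Factorization).** *Let $h$ be the density of a weak network. In deterministic polynomial time one can compute rational tables $\kappa_T$ of type $T$, for nonempty sets of length $O(\log(2n/\epsilon))$, such that $\|\kappa_T\|_\infty\le\delta^{\ell(T)}$ and*

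$$\tilde h=\textstyle\prod_T^*(1+\kappa_T)$$

*is a probability density with $\exp(-\epsilon)\le\tilde h/h\le\exp(\epsilon)$.*

### 4.4 Creating slack

A phase of order $(d,c)$ will be split $d$ times, which amplifies $\kappa_T$ by $2^{d|T|}$. Applied directly, this would force the admissible strength to shrink as $d$ grows. We avoid the loss by packing up to $2d$ sites into one hidden coordinate.

**Definition 5 (Field).** A *field with slack $d$* has finitely many coordinates, each with a finite rational base distribution, and a list of rational tables $\kappa_1,\dots,\kappa_M$. Table $\kappa_j$ has a nonempty type $W_j$ and an integer *length* $\ell_j\ge|W_j|$. We require that:

1. each coordinate belongs to at most $D^\ell$ tables of length $\ell$;
2. the coordinates in $W_j$ have at most $q^{\ell_j}$ joint values;
3. $2^{d|W_j|}\,\|\kappa_j\|_\infty\le(32D^2)^{-\ell_j}$.

Its density is $\prod_j^*(1+\kappa_j)$, which is positive by Lemma 1 of the appendix. Its input size is taken to be at least $2^{\max_j\ell_j}$.

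**Theorem 7 (Creating slack).** *Let $d\ge1$, and let $p$ be a phase of order $(d,c)$ over the density $\tilde h$ of Theorem 6. In deterministic polynomial time one can construct a field with slack $d$, and a phase $p'$ of order $(d,\,c+d(2d+2))$ over it, such that $\mathbb E\,e(p')=\mathbb E\,e(p)$.*

### 4.5 Estimating a phase over a fieldImagine keeping table $j$ with probability $\rho_j=(8D)^{-\ell_j}$ and scaling it by $1/\rho_j$ when it is kept. On average this leaves the density unchanged. The kept tables typically form components of logarithmic size. Different components are independent, so Theorem 4 applies to them.

The algorithm makes these choices deterministically. It maintains a list of *particles*, each a set of kept tables. For $t=1,\dots,M$ it performs three steps.

- **Branch.** Extend each particle by keeping or dropping table $t$.
- **Discard.** Remove the particles that risk forming a large component.
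- **Thin.** Shorten the list by Theorem 3. By Theorem 5, the required inner products are phases over a field, with order and slack both lowered by one.

**Theorem 8 (Fields).** *Phases of order $(d,c)$ over fields with slack $d$ can be estimated in deterministic polynomial time.*

## 5 Applications and Limits

***Group fairness.*** A *network hyperrectangle* is an event $\bigwedge_v(\xi_v\in\Sigma_v)$ with $\Sigma_v\subseteq\Sigma$. It may constrain every site and may have exponentially small probability.

**Corollary 1 (Group fairness).** *In the setting of Theorem 1, let $A,B$ be events of positive probability and let $\tau\in[0,1]$ be rational. Suppose that*

$$\gamma=\Pr[\varphi\mid A]-\tau\Pr[\varphi\mid B]\neq0 .$$

1. *If $A$ and $B$ are $(d,k)$-formulas, the sign of $\gamma$ can be found deterministically in time polynomial in $N$ and $1/(|\gamma|\Pr[A]\Pr[B])$.*
2. *If $A$ and $B$ are network hyperrectangles, it can be found deterministically in time polynomial in $N$ and $1/|\gamma|$.*

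***Individual fairness.*** Following [1], we compare two independent individuals conditioned on being similar. Let similarity mean that $(\xi_v,\xi_v')\in R_v$ at every site, for given relations $R_v\subseteq\Sigma^2$.

**Corollary 2 (Individual fairness).** *In the setting of Theorem 1, suppose the strength is at most $(40a\Delta)^{-10a}$ and similarity has positive probability. The conditional probability that $\varphi$ treats two similar individuals alike can be computed to within $\epsilon$ in deterministic polynomial time.*

***Limits.*** Some restriction on the network is to be expected. With deterministic tables, a Bayesian network of arity and degree $3$ can evaluate any Boolean circuit on random inputs. Theorem 1 without a bound on the strength would therefore imply promise-BPP $=$ promise-P. Removing the bound on $d$ or on $k$ would include approximating the acceptance probability of arbitrary Boolean formulas.

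Relative error is NP-hard already for one quadratic test on fair bits [8]. As in [1], we do not decide exact ties.

## 6 Related Work

***Probabilistic program analysis.*** FairSquare [1] builds on the hyperrectangle bounds of Sankaranarayanan et al. [20]. It accepts more programs than we do, but has no polynomial bound on its running time. VeriFair [3] uses adaptive sampling and can err with small probability.

***Volume computation and counting.*** Knapsack counting has deterministic approximation schemes [11]. Gunluk [13] treats the volume of a cube cut by a fixed number of separable, monotone, convex constraints. For degree-$d$ threshold functions of independent signs or Gaussians, De and Servedio [8] obtain time $O_{d,\epsilon}(1)\cdot\mathrm{poly}(n^d)$. Servedio and Tan [21] fool thresholds of $S$ conjunctions of uniform bits with seed length $2^{O(\sqrt{\log S})}+\mathrm{polylog}(1/\epsilon)$. Chattopadhyay et al. [6] obtain polylogarithmic seeds for Boolean-valued polynomials of low degree. None of these results covers dependent inputs of large treewidth.

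***Graphical models.*** Correlation decay [23] and truncated expansions [14, 18] give deterministic algorithms for partition functions and marginals. Feng et al. [9] derandomize local simulations of Markov chains. Closest to our question, Jain et al. [15] use local central limit theorems to count independent sets and matchings of a prescribed size. That is one unweighted linear statistic, whereas our scores have arbitrary coefficients and any fixed order. These works allow much stronger interactions than we do.

***Techniques.*** We use several known ideas.

- The passage from thresholds to phases follows Gopalan, Kane and Meka [10].
- Lowering the degree by squaring is the method of Bogdanov and Viola [5] and Viola [22] for polynomials over finite fields.
- Lacoste-Julien et al. [16] apply herding sequentially in particle filters.
- The product $*$ and its logarithm are a form of Ruelle's algebraic method [19]. Lemma 1 is the Gruber–Kunz criterion [12], and Theorem 6 is a cluster expansion, truncated as in [14, 18].
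- Our control of large components follows Beck [4], using a pessimistic estimator [17].

The new steps are to thin correlations rather than variables, to lower the order by splitting, and to create slack through hidden coordinates.

***Future work.*** The main open question is whether Theorem 1 holds throughout a natural regime of rapid mixing, such as Dobrushin's. Networks of unbounded degree and practical exponents also remain open.

## References

1. A. Albarghouthi, L. D'Antoni, S. Drews, A. Nori. Quantifying program bias. arXiv:1702.05437, 2017.
2. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
3. O. Bastani, X. Zhang, A. Solar-Lezama. Probabilistic verification of fairness properties via concentration. *OOPSLA*, 2019.
4. J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Struct. Algorithms*, 1991.
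5. A. Bogdanov, E. Viola. Pseudorandom bits for polynomials. *FOCS*, 2007.
6. E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal, E. Viola. Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.
7. Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. *UAI*, 2010.
8. A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.
9. W. Feng, H. Guo, C. Wang, J. Wang, Y. Yin. Towards derandomising Markov chain Monte Carlo. *FOCS*, 2023.
10. P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. *FOCS*, 2015.
11. P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, E. Vigoda. An FPTAS for #Knapsack and related counting problems. *FOCS*, 2011.
12. C. Gruber, H. Kunz. General properties of polymer systems. *Comm. Math. Phys.*, 1971.
13. K. Gunluk. Deterministic volume estimation of truncated hypercubes. arXiv:2605.19809, 2026.
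14. T. Helmuth, W. Perkins, G. Regts. Algorithmic Pirogov–Sinai theory. *STOC*, 2019.
15. V. Jain, W. Perkins, A. Sah, M. Sawhney. Approximate counting and sampling via local central limit theorems. *STOC*, 2022.
16. S. Lacoste-Julien, F. Lindsten, F. Bach. Sequential kernel herding: Frank–Wolfe optimization for particle filtering. *AISTATS*, 2015.
17. P. Raghavan. Probabilistic construction of deterministic algorithms. *J. Comput. Syst. Sci.*, 1988.
18. V. Patel, G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.
19. D. Ruelle. *Statistical Mechanics: Rigorous Results*. Benjamin, 1969.
20. S. Sankaranarayanan, A. Chakarov, S. Gulwani. Static analysis for probabilistic programs. *PLDI*, 2013.
21. R. Servedio, L.-Y. Tan. Luby–Veličković–Wigderson revisited. arXiv:1803.04553, 2018.
22. E. Viola. The sum of $d$ small-bias generators fools polynomials of degree $d$. *Comput. Complexity*, 2009.
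23. D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

## A Proofs

We begin with two standard lemmas. Both concern a finite indexed family of nonempty sets $U_j\subseteq V$ with weights $x_j$ satisfying

$$\sum_{j:\,v\in U_j}2^{|U_j|}\,|x_j|\le1\qquad\text{for every }v\in V.\tag{1}$$

**Lemma 1 (Disjoint families).** *For $X\subseteq V$, let $Z_X$ be the sum of $\prod_{j\in H}x_j$ over all subfamilies $H$ of pairwise disjoint sets contained in $X$.*

1. *For complex weights satisfying (1), $Z_X$ has a holomorphic logarithm that vanishes at $x=0$ and has modulus at most $|X|$.*
2. *For real weights satisfying (1), $Z_X>0$.*
3. *If real weights $x$ and $x'$ both satisfy (1), then $|\log Z_V(x)-\log Z_V(x')|\le\sum_j2^{|U_j|}|x_j-x_j'|$.*

*Proof.* We show by induction on $|X|$ that $|Z_X/Z_{X-v}-1|\le1/2$ for $v\in X$. We have

$$Z_X=Z_{X-v}+\sum_{j:\,v\in U_j\subseteq X}x_jZ_{X\setminus U_j}.$$

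The induction hypothesis gives $|Z_{X\setminus U_j}/Z_{X-v}|\le2^{|U_j|-1}$, so (1) completes the step.

Writing $Z_X$ as a product of $|X|$ such ratios proves parts 1 and 2. For part 3, condition (1) holds along the segment from $x$ to $x'$. On that segment $|\partial\log Z_V/\partial x_j|=|Z_{V\setminus U_j}/Z_V|\le2^{|U_j|}$. ∎

If $\kappa_j$ has type $U_j$, the value of $\prod_j^*(1+\kappa_j)$ at $\xi$ is $Z_V$ with weights $\kappa_j(\xi)$, and its mean is $1$. It is therefore a probability density whenever the norms $\|\kappa_j\|_\infty$ satisfy (1).

Call a nonempty subfamily *connected* if its intersection graph is connected.

**Lemma 2 (Connected families).** *For nonnegative weights satisfying (1) and any $v$, the sum of $\prod_{j\in H}x_j$ over connected subfamilies $H$ covering $v$ is at most $1$.*

*Proof.* Induct on an upper bound for $|H|$. Pick $j\in H$ with $v\in U_j$. The components of $H-j$ cover disjoint sets, and each meets $U_j$. So $H$ is determined by $j$ together with a choice, for each $u\in U_j$, of either nothing or a smaller connected family covering $u$. The sum is thus at most $\sum_{j:\,v\in U_j}x_j2^{|U_j|}\le1$. ∎

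### Proof of Theorem 2

***Discretization.*** Fix every variable except $z_i$. The nonzero polynomials in the guards of all terms have at most $N$ real roots in total. They cut the line into at most $2N+1$ points and intervals. On each piece, every score is a polynomial of degree at most $N$. Hence $\varphi$ is constant on each of at most $K=(2N+1)(2kN+1)$ points and intervals.

Replacing the distribution of $z_i$ by one whose CDF is within $1/m$ changes $\Pr[\varphi]$ by at most $2K/m$. We replace all samples in turn, with $m=\lceil6NK/\epsilon\rceil$. The total error is at most $\epsilon/3$.

Every term is now a rational table of polynomial size. After clearing denominators, every score is integer-valued. Choose a polynomially bounded $J\ge2$ such that $Q=2^J$ satisfies $|s|,|1-s|<Q/2$ for every value $s$ of a score.

***One test.*** For integers $|s|<Q/2$, Fourier inversion of the indicator of $\{1,\dots,Q/2\}$ in $\mathbb Z/Q$ gives

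$$[s>0]=\frac12+\sum_{\substack{0<t<Q/2\\ t\text{ odd}}}w_t\sin\frac{\pi t(2s-1)}{Q},\qquad w_t=\frac{2}{Q\sin(\pi t/Q)}\le\frac1t .$$

In particular $\sum_tw_t\le J$.

Fix $b\ge1$, and group the odd $t$ by their bit length and their leading $b+1$ bits. There are at most $J2^b$ groups. Within a group, the values of $t$ differ by a factor of at most $1+2^{-b}$. The same holds for $w_t$, because $\sin\theta$ increases and $\sin\theta/\theta$ decreases on $(0,\pi/2]$.

Replace the weights in each group by one rational number that is within $2^{1-b}w_t$ of each of them. This changes the right-hand side by at most $2^{1-b}J$, for every $s$.

A uniformly random member of a group is an affine function of at most $J$ fair bits. Each sine is the average of the two numbers

$$e\Bigl(\pm\Bigl(\frac{t(2s-1)}{2Q}-\frac14\Bigr)\Bigr).$$

When $s$ is a score, this argument is a phase of order $(d,d+1)$, since each table is multiplied by at most one new bit. So $[s>0]$ is uniformly approximated by a combination of at most $2J2^b+1$ averages of such exponentials, with total weight at most $3J$.

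***Several tests.*** The formula $\varphi$ is a disjoint union of at most $2^k$ conjunctions of $k$ tests, since $[s\le0]=[1-s>0]$. For each conjunction, multiply the $k$ approximations, using fresh bits for each. The phases add, so their order is unchanged.

The total uniform error is at most $2^k((1+2^{1-b}J)^k-1)$. This is at most $\epsilon/3$ for a polynomially bounded $2^b$. It remains to estimate polynomially many phases, each to within $\epsilon/(3(6J)^k)$. ∎

### Proof of Theorem 3

Let $\bar v=\sum_iw_iv_i$ and $S_t=\sum_{j\le t}(v_{i_j}-\bar v)$. The given data determine each $\mathrm{Re}\langle S_t,v_i\rangle$ to within $2t/r$. Choose $i_{t+1}$ to minimize the estimate.

The $w$-average of $\langle S_t,v_i-\bar v\rangle$ is zero, so $\mathrm{Re}\langle S_t,v_{i_{t+1}}-\bar v\rangle\le4t/r$. Therefore

$$\|S_{t+1}\|^2\le\|S_t\|^2+8t/r+4 .$$

Summing over $0\le t<r$ gives $\|S_r\|^2\le8r$. ∎

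### Proof of Theorem 4

We induct on $c$. For $c=0$ the phase is constant. Otherwise let the variables be $u_1,\dots,u_m$.

For an assignment $\alpha$ to the first $t$ variables, let $v_\alpha=e(p(\alpha,\cdot))$. This is a unit vector in $L^2$ of the remaining variables, and $\langle v_\alpha,1\rangle=\mathbb E[e(p)\mid\alpha]$. Moreover,

$$\langle v_\alpha,v_{\alpha'}\rangle=\mathbb E\,e\bigl(p(\alpha,\cdot)-p(\alpha',\cdot)\bigr).$$

Tables that mention none of the first $t$ variables cancel. Every other table loses a variable. The inner product is therefore given by a phase of order $(0,c-1)$.

Let $r=\lceil32m^2/\epsilon^2\rceil$ and start from the empty assignment. At step $t$, extend the current distribution on assignments by the distribution of $u_t$. Estimate all inner products recursively to within $1/r$, and thin to a uniform list of $r$ assignments.

Extension preserves the mean of $\mathbb E[e(p)\mid\alpha]$, and thinning changes it by at most $\sqrt{8/r}$. After $m$ steps the error is at most $\epsilon/2$. We finish by evaluating $e(p)$ on the final list to within $\epsilon/2$.

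There are polynomially many recursive calls, each of polynomial size and inverse-polynomial error. ∎

### Proof of Theorem 5

Given $S$, the vector $(x_S,y_{S^c})$ has density

$$\Bigl(\sum_{T\subseteq S}2^{|T|}g_T\Bigr)\Bigl(\sum_{U\subseteq S^c}2^{|U|}h_U\Bigr).$$

The event that $T\subseteq S$ and $U\subseteq S^c$ has probability $2^{-|T|-|U|}$ if $T\cap U=\emptyset$, and probability zero otherwise. Averaging over $S$ gives $g*h$. ∎

### Proof of Theorem 6

***The expansion.*** Functions of mean zero are nilpotent under $*$. Every density $g$ therefore has a logarithm

$$\log_*g=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}(g-1)^{*j},$$

given by a finite sum and having mean zero. A function of nonempty type has $*$-square zero, so $g=\prod_{T\ne\emptyset}^*(1+(\log_*g)_T)$.

For a set $F$ of factors, let $V(F)$ be the union of their scopes. Let $h_F$ be the density of the network that has only these factors. Define

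$$\Lambda_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\log_*h_{F'} .$$

Then $\log_*h=\sum_F\Lambda_F$, and $\Lambda_F$ depends only on the sites in $V(F)$. Also $\Lambda_\emptyset=0$.

Suppose $F$ is the union of nonempty sets $F_1,F_2$ with $V(F_1)\cap V(F_2)=\emptyset$. Then $h_{F'}=h_{F'\cap F_1}*h_{F'\cap F_2}$, so the alternating sum vanishes. Only connected $F$ contribute.

***Bounding one term.*** Put $x=1/(2^a\Delta)$. Lemma 2, applied to the scopes, gives

$$\sum_{F\text{ connected},\ v\in V(F)}x^{|F|}\le1 .\tag{2}$$

Fix a configuration $\xi$ and put $\beta_1=x/6^a$. For complex numbers $|\zeta_v|\le1$ and $|t_f|\le\beta_1/\beta$, define

$$Z_F(\zeta,t)=\int\prod_{f\in F}(1+t_f\psi_f)\ d\bigotimes_v\bigl((1-\zeta_v)\pi_v+\zeta_v\mathbf 1_{\xi_v}\bigr),$$

where $\mathbf 1_{\xi_v}$ is a point mass. Each site measure has mass $1$ and total variation at most $3$.

Expand the product and group the chosen factors into connected components. This writes $Z_F$ as the sum in Lemma 1. Its sets are the $V(F')$ for connected $F'\subseteq F$, with weights of modulus at most $(3^a\beta_1)^{|F'|}$. Since $2^{|V(F')|}\le2^{a|F'|}$, inequality (2) gives (1). Hence $|\log Z_F|\le a|F|$ on the whole polydisc.

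Now consider

$$\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\log Z_{F'}(\zeta,t).\tag{3}$$

It has modulus at most $a|F|2^{|F|}\le(4a)^{|F|}$. It vanishes whenever $t_f=0$ for some $f\in F$. By the Schwarz lemma in each $t_f$, its modulus at $t=(1,\dots,1)$ is at most $(4a\beta/\beta_1)^{|F|}$. By Cauchy's estimate, the same bound holds for its Taylor coefficients in $\zeta$.

At this value of $t$, the function $Z_{F'}$ is a nonzero constant multiple of $\sum_T\zeta^T(h_{F'})_T(\xi)$, where $\zeta^T=\prod_{v\in T}\zeta_v$. The map $g\mapsto\sum_T\zeta^Tg_T(\xi)$ turns $*$ into multiplication modulo the squares $\zeta_v^2$. So for $T\ne\emptyset$, the coefficient of $\zeta^T$ in (3) is $(\Lambda_F)_T(\xi)$. Therefore

$$\|(\Lambda_F)_T\|_\infty\le(4a\beta/\beta_1)^{|F|}\le(x\delta^{2a})^{|F|}.\tag{4}$$

The last inequality says $4a\Delta^2\,24^a\beta\le\delta^{2a}$. It follows from $\beta\le2^{-23a}D^{-10a}$, $4a\Delta^2\le D^{2a}$ and $\delta^{2a}=2^{-18a}D^{-8a}$.

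***Truncation.*** Let $s=\lceil\log_2(2n/\epsilon)\rceil$ and define $\kappa_T=\sum_{|F|\le s}(\Lambda_F)_T$.

If $T\subseteq V(F)$ and $F$ is connected, a traversal of a spanning tree of $V(F)$ shows that $\ell(T)\le2a|F|$. By (2) and (4), both $\kappa_T$ and $(\log_*h)_T$ have norm at most $\delta^{\ell(T)}$. Both families satisfy (1), because $\sum_{\ell\ge1}(2D\delta)^\ell\le1$. Furthermore,

$$\sum_T2^{|T|}\,\|\kappa_T-(\log_*h)_T\|_\infty\le\sum_{\substack{F\text{ connected}\\|F|>s}}(3^ax\delta^{2a})^{|F|}\le n2^{-s}\le\epsilon .$$

Lemma 1 now shows that $\tilde h$ is a density with $|\log(\tilde h/h)|\le\epsilon$.

By (2), there are at most $nx^{-s}$ connected sets $F$ with $|F|\le s$. We list them by adding one factor at a time. Each $\Lambda_F$ is a rational table on at most $as$ sites and can be computed exactly in time $2^{O(s)}\mathrm{poly}(N)$. ∎

### Proof of Theorem 7

***Segments.*** Put $R=2d$. For each $T$ with $\kappa_T\ne0$, list its sites in order of first visit along a shortest walk through $T$. The distances between consecutive sites sum to less than $\ell(T)$. Such a walk can be found by exhaustive search, since its length is logarithmic.

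If $|T|\le R$, regard the list as one *segment* with the tag *short*. Otherwise cut it into $\lceil|T|/R\rceil$ consecutive segments of at most $R$ sites, each with the tag *long*. Segments with the same list and tag are identified. Let $W(T)$ be the set of segments of $T$.

***Selecting segments.*** Each site $v$ independently draws a *label* with three independent parts: a uniform tag, a predecessor and a successor. Each of the two pointers equals $v'\ne v$ with probability $D^{-\mathrm{dist}(v,v')}$, and equals $\bot$ otherwise. The value $\bot$ has probability at least $1-\sum_{j\ge1}(a\Delta/D)^j=2/3$.

A segment $B$ is *selected* if each of its sites draws the tag of $B$ and points to its neighbors in $B$, with $\bot$ at the ends. Let $\sigma_B$ be the probability of this event. Two properties hold.

- Pairwise disjoint segments are selected independently.
- Distinct segments that share a site are never both selected. Following the pointers from that site would reconstruct both.

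Put $\sigma_T=\prod_{B\in W(T)}\sigma_B$. Then $\sigma_T\ge8^{-|T|}D^{-2\ell(T)}\ge(8D^2)^{-\ell(T)}$.

***The hidden coordinates.*** Give each segment $B$ a coordinate $\eta_B\in\Sigma^B$ with base distribution $\prod_{v\in B}\pi_v$. Define

$$\kappa_T'(\eta)=\frac{\kappa_T\bigl((\eta_B)_{B\in W(T)}\bigr)}{\sigma_T},\qquad g=\textstyle\prod_T^*(1+\kappa_T').$$

The table $\kappa_T'$ has type $W(T)$ and norm at most $(8D^2\delta)^{\ell(T)}=(64D^2)^{-\ell(T)}$.

A short segment belongs to only one table, which involves no other segment. The short coordinates are therefore independent of each other and of the long ones. We count them among the independent variables.

The long coordinates form a field, in which $\kappa_T'$ has length $\ell(T)$. Condition 1 of Definition 5 holds because $B\in W(T)$ forces $T$ to contain the first site of $B$. Condition 2 holds because $|T|\le\ell(T)$. For $|T|>R$ we have $|W(T)|\le2|T|/R\le\ell(T)/d$, which gives condition 3.

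***Decoding.*** Draw $\eta\sim g$, the labels, and a spare configuration $\omega\sim\pi$, all independently. Set $\xi_B=\eta_B$ on each selected segment, and $\xi_v=\omega_v$ at all other sites.

Given the set $\mathcal S$ of selected segments, the density of $\xi$ is the marginal of $g$ on $\mathcal S$, namely

$$\sum_{\mathcal T}\ \prod_{T\in\mathcal T}\frac{[W(T)\subseteq\mathcal S]}{\sigma_T}\,\kappa_T(\xi).$$

Here $\mathcal T$ ranges over families whose sets $W(T)$ are pairwise disjoint.

If two members of $\mathcal T$ share a site, the product of indicators is zero. If the members are pairwise disjoint, it has expectation $\prod_T\sigma_T$. Every family of pairwise disjoint sets occurs in the sum. Averaging over the labels shows that $\xi$ has density exactly $\tilde h$.

***The new phase.*** For $s\in\Sigma$,

$$[\xi_v=s]=[\omega_v=s]+\sum_{B\ni v}[B\text{ selected}]\,\bigl([\eta_B(v)=s]-[\omega_v=s]\bigr).$$

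Each summand depends on at most one long coordinate and at most $R+2$ independent variables. Write each table of $p$ in terms of products of at most $d$ such indicators, and substitute. This gives a phase $p'$ of polynomial size and of the stated order. ∎

### Proof of Theorem 8

We induct on $d$, for all $c$ at once. The case $d=0$ is Theorem 4, as is the case of a field with no tables. Let $d\ge1$, and let the field have $n'$ coordinates and $M\ge1$ tables.

***Values of particles.*** For $0\le t\le M$ and $G\subseteq\{1,\dots,t\}$, put

$$g_G=\textstyle\prod_{j\in G}^*(1+\kappa_j/\rho_j),\qquad h_t=\prod_{j>t}^*(1+\kappa_j).$$

Condition 3 gives $2^{|W_j|}\|\kappa_j\|_\infty/\rho_j\le(4D)^{-\ell_j}$. The weights $(4D)^{-\ell_j}$ satisfy (1), since

$$\sum_{\ell\ge1}D^\ell2^\ell(4D)^{-\ell}=1 .$$

So $\mathsf Ag_G$ is a density for every $G$. Also, $\mathsf Ah_t$ is the density of a field with slack $d-1$. By Theorem 5, $g_G*h_t$ is a density.

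Let $E_t(G)$ be the expectation of $e(p)$ when $\eta\sim g_G*h_t$. Then $|E_t(G)|\le1$, and we want $E_0(\emptyset)$. By bilinearity of $*$,

$$E_{t-1}(G)=(1-\rho_t)E_t(G)+\rho_tE_t(G\cup\{t\}).\tag{5}$$

***Large components.*** Let $L=\max(\max_j\ell_j,\lceil\log_2(4n'/\epsilon)\rceil)$. Let $\mathcal H$ consist of the connected families of tables whose total length lies in $(L,2L]$. Define

$$\Phi_t(G)=\sum_{\substack{H\in\mathcal H\\ H\cap\{1,\dots,t\}\subseteq G}}\ \prod_{j\in H,\ j>t}\rho_j .$$

The function $\Phi_t$ is nonnegative and also satisfies the recurrence (5).

Apply Lemma 2 with weights $(4D)^{-\ell_j}=2^{\ell_j}\rho_j$. It shows that $\Phi_0(\emptyset)\le n'2^{-L}\le\epsilon/4$. It also shows that at most $n'(4D)^{2L}$ connected families have total length at most $2L$. So $\Phi_t$ can be computed exactly in polynomial time.

If a component of $G$ has total length greater than $L$, then growing it one table at a time produces a member of $\mathcal H$ inside $G$. In that case $\Phi_t(G)\ge1$.

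Consequently, when $\Phi_t(G)<1$, each component has at most $L$ tables and at most $q^L$ joint values. Under either $g_G$ or $\mathsf Ag_G$, the components and the uncovered coordinates are independent. We call them *blocks*. Their distributions can be listed exactly in polynomial time.

***Inner products.*** Fix $t$. Let $S$ be a uniformly random set of coordinates and let $y\sim\mathsf Ah_t$, independently of each other and of $u$. In $L^2$ of the law of $(S,y,u)$, define

$$v_G(S,y,u)=\mathbb E_{x\sim\mathsf Ag_G}\ e\bigl(p(x_S,y_{S^c},u)\bigr).$$

This Hilbert space does not depend on $G$. We have $\|v_G\|\le1$, and $\langle v_G,1\rangle=E_t(G)$ by Theorem 5. With $x\sim\mathsf Ag_G$ and $x'\sim\mathsf Ag_{G'}$ independent,

$$\langle v_G,v_{G'}\rangle=\mathbb E\ e\bigl(p(x_S,y_{S^c},u)-p(x'_S,y_{S^c},u)\bigr).\tag{6}$$

A table $P$ of $p$ on the coordinate set $I$ contributes

$$\sum_{J\subseteq I}[S\cap I=J]\,\bigl(P(x_J,y_{I\setminus J},u)-P(x'_J,y_{I\setminus J},u)\bigr)$$

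to the argument in (6). The summand with $J=\emptyset$ vanishes.

Every other summand is a difference of two tables. Each of the two depends on at most $d-1$ coordinates of $y$. Apart from these, it depends on at most $d$ bits of $S$, at most $d$ blocks, and at most $c$ variables of $u$.

So if $\Phi_t(G),\Phi_t(G')<1$, then (6) is given by a phase of order $(d-1,c+2d)$ and polynomial size, over a field with slack $d-1$. The induction hypothesis lets us estimate it.

***The algorithm.*** Let $r=\lceil(16M/\epsilon)^2\rceil$. Introduce a dummy particle $\dagger$, for which $v$, $E$ and $\Phi$ are all zero. Start with all mass on $\emptyset$. For $t=1,\dots,M$:

1. Replace each $G\ne\dagger$ by $G$ and $G\cup\{t\}$, with relative weights $1-\rho_t$ and $\rho_t$.
2. Move to $\dagger$ the mass of every particle with $\Phi_t(G)\ge1$. Let $m_t$ be the mass moved.
3. Apply Theorem 3 to the vectors $(v_G,\Phi_t(G))/\sqrt2$, estimating (6) to within $1/r$. Keep the resulting uniform list of $r$ particles.

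Finally, estimate $E_M(G)$ to within $\epsilon/4$ for each remaining $G\ne\dagger$, and return the mean over the list. Since $h_M=1$, each of these is given by a phase of order $(0,c+d)$ in the blocks of $G$ and the variables $u$. Theorem 4 applies to it.

***Error.*** Step 1 preserves the means of $E$ and $\Phi$, by (5). Step 2 changes the mean of $E$ by at most $m_t$ and lowers the mean of $\Phi$ by at least $m_t$. Step 3 changes each mean by at most $4/\sqrt r$.

Because $\Phi$ is nonnegative,

$$\sum_tm_t\le\Phi_0(\emptyset)+\frac{4M}{\sqrt r}\le\frac\epsilon2 .$$

The total error is at most $\sum_tm_t+4M/\sqrt r+\epsilon/4\le\epsilon$.

The algorithm makes $O(Mr^2)$ recursive calls, each of polynomial size and inverse-polynomial error. Its running time is therefore polynomial. ∎

### Proof of Theorem 1

By Theorem 2, it suffices to estimate a phase of order $(d,d+1)$ over the network to within an inverse-polynomial error $\epsilon'\le1$.

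Apply Theorem 6 with error $\epsilon'/4$. Replacing $h$ by $\tilde h$ changes the expectation by at most $\exp(\epsilon'/4)-1\le\epsilon'/2$. Theorem 7 converts the resulting problem, without error, into one over a field with slack $d$. Theorem 8 solves that problem to within $\epsilon'/2$. ∎

### Proof of Corollary 1

For part 1, note that

$$\gamma\Pr[A]\Pr[B]=\Pr[\varphi\wedge A]\Pr[B]-\tau\Pr[\varphi\wedge B]\Pr[A].$$

The four events on the right are $(d,2k)$-formulas. Estimates with error $\epsilon$, clipped to $[0,1]$, determine the right-hand side to within $4\epsilon$. We halve $\epsilon$ until the resulting interval excludes zero. This happens by the time $8\epsilon<|\gamma|\Pr[A]\Pr[B]$.

For part 2, conditioning on a network hyperrectangle replaces each $\pi_v$ by its normalized restriction to $\Sigma_v$. The factors do not change, so the network remains weak. Theorem 1 estimates both conditional probabilities directly, and we halve $\epsilon$ as before. ∎

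### Proof of Corollary 2

Treat $(\xi_v,\xi_v')$ as one site with alphabet $\Sigma^2$. Give it the base distribution $\pi_v\times\pi_v$ conditioned on $R_v$, and keep the factors of both copies. This network describes two individuals conditioned on similarity. It has arity $a$ and degree $2\Delta$, so it is weak by hypothesis.

The event that $\varphi$ agrees on the two copies is a $(d,2k)$-formula, after splitting each term into cases on its pair symbols. Theorem 1 applies. ∎
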